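# When Can Average Treatment Derivatives Be Bounded? A Zero–One Law and a Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Balazadeh, Syrgkanis and Krishnan proposed to bound the effect of a continuous treatment by optimizing an average derivative of the response over all generative models that fit the data. We determine, for every causal graph, when this can be informative without shape or Lipschitz restrictions. For the average treatment derivative (ATD) we prove a zero–one law: for every distribution generated by smooth positive mechanisms, the identified set is a single point or the whole real line. An explicit test on the observed density decides which. In the second case, even the full collection of interventional distributions gives no bound. For the uniform average treatment derivative (UATD), their proxy for the average treatment effect, we give a graphical criterion that is necessary and sufficient for the bounds to remain informative under a small total variation tolerance. Deciding this criterion is PSPACE-complete.

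## 1 Introduction

Doses, prices and exposures vary continuously, and their effects must often be learned from confounded observations. Given a causal graph, a polynomial-time algorithm decides whether the average treatment effect (ATE) is determined by the observed distribution (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). When it is not, one hopes for bounds (Manski, 2003).

Balazadeh et al. (2022) compute bounds by training a generator that respects the graph, stays close to the data, and makes the effect as large or as small as possible. They observe that a flexible generator can inflate the ATE by bending the response curve near the two doses being compared. They therefore optimize average derivatives, which involve the whole curve. They prove convergence to the sharp bounds for linear models, and leave the nonlinear theory open.

This raises a question that comes before convergence. In which graphs, and for which distributions, do the data constrain these derivatives at all? Where they do not, a reported interval reflects only the restrictions on the generator.

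We answer this question for both derivatives. The common idea is that confounded continuous variables can coordinate at fine scales. The coordination is hidden in observational data and becomes visible when the treatment is moved. Our contributions are:

- **A zero–one law for the ATD.** Its identified set is always a point or $\mathbb R$, and we compute which from the observed density. Joint identified sets of several average derivatives are affine subspaces (Theorem 1).
- **A complete criterion for the UATD.** If the graph contains a suitable *relay*, every positive tolerance gives vacuous bounds for every distribution. Otherwise, every distribution has informative bounds at small tolerance (Theorem 2).
- **An algorithm and matching hardness.** A recursive algorithm decides the criterion in polynomial space, and the problem is PSPACE-complete (Theorem 3).

## 2 Problem Setup & Background

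**Data generating model.** The graph $\mathcal G$ consists of a directed acyclic graph on a set $V$ of $d$ observed variables, together with latent sources, each having a set of observed children. We write $v\leftrightarrow w$ if $v$ and $w$ share a source. Observed variables take values $x_v\in[0,1]$. The treatment $T$ and outcome $Y$ are distinct members of $V$, and $y=x_Y$. Integrals and norms are taken with respect to Lebesgue measure.

**Definition 1 (Smooth SCMs).** A structural causal model $M\in\mathfrak M$ has independent sources $U$ with values in compact metric spaces. Each $v\in V$ has a conditional density, or kernel,
$$p_v(x_v\mid x_{\mathrm{pa}(v)},u_v),$$
where $u_v$ collects the sources of $v$. Each kernel is strictly positive. It has derivatives of all orders in $x$, and the kernel and these derivatives are continuous in $(x,u)$. The variable $v$ is generated by applying its conditional quantile function to private uniform noise.

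The response $t\mapsto Y_t$ to the intervention $T=t$ then has a bounded continuous derivative, as Balazadeh et al. assume. We write $P_M$ for the observed law and $m_M(t)=\mathbb E[Y_t]$. Throughout, $P$ is the observed law of some model in $\mathfrak M$.

**Average derivatives and partial identification.** Fix a continuously differentiable probability density $\mu$ on $[0,1]$ with $\mu(0)=\mu(1)=0$.

**Definition 2 (ATD and UATD).**
$$\mathrm{ATD}_M=\mathbb E\Big[\frac{\partial Y_t}{\partial t}\Big|_{t=T}\Big],\qquad \mathrm{UATD}_M=\int m_M'\,\mu=-\int m_M\,\mu'.$$

The second quantity is the smoothed form of the UATD that Balazadeh et al. optimize. As $\mu$ approaches the uniform density on $[t_0,t_1]$, it approaches the ATE $m_M(t_1)-m_M(t_0)$ divided by $t_1-t_0$.

The *identified set* of the ATD is $\{\mathrm{ATD}_M: M\in\mathfrak M,\ P_M=P\}$. The *bounds on the UATD at tolerance $\alpha$* are its infimum and supremum over $M\in\mathfrak M$ with $\mathrm{TV}(P_M,P)\le\alpha$. Since $0\le m_M\le1$, we always have
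$$|\mathrm{UATD}_M|\le\tau:=\tfrac12\|\mu'\|_1 .$$
The bounds are *vacuous* if they equal $-\tau$ and $\tau$.

**Districts and reachable sets.** A nonempty $R\subseteq V$ is *connected* if the bidirected edges inside $R$ connect it. The *districts* of $R$ are its maximal connected subsets. A *sink* of $R$ is a member with no child in $R$. We put $R^+=R\cup\mathrm{pa}(R)$. A *deletion* removes a sink or a district from a set. Sets obtained from $V$ by deletions are *reachable*.

With $\partial_T$ denoting the derivative in $x_T$, define
$$q_R=\mathbb E_U\prod_{v\in R}p_v,\qquad r_R=\sum_{v\in R\cap\mathrm{ch}(T)}\mathbb E_U\Big[\partial_Tp_v\prod_{w\in R\setminus v}p_w\Big].$$
Both depend only on $x_{R^+}$. The function $q_R$ is the density of $R$ when all other variables are set by intervention. It is also a probability density on $[0,1]^V$. The function $r_R$ is its derivative in the dose that the children of $T$ receive.

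**Lemma 1.**

(a) If $v$ is a sink of $R$, then $\int q_R\,dx_v=q_{R\setminus v}$. If also $v\ne T$, then $\int r_R\,dx_v=r_{R\setminus v}$.

(b) We have $q_R=\prod_Dq_D$ and $r_R=\sum_Dr_D\,q_{R\setminus D}$, where $D$ ranges over the districts of $R$.

(c) If $R$ is reachable, then $P$ determines $q_R$. Moreover, any $\tilde M\in\mathfrak M$ satisfies $\|\tilde q_R-q_R\|_1\le C\,\mathrm{TV}(P_{\tilde M},P)$, where $C$ depends only on $\mathcal G$ and $P$.

(d) $\mathrm{ATD}_M=\int y\,r_V$. The same holds with $y$ replaced by any smooth function of $x_{V\setminus T}$.

The identities for $q_R$ are those of Tian and Pearl (2002). Appendix A gives a proof of the lemma.

## 3 Related Work

**Partial identification.** For discrete variables, sharp bounds solve linear or polynomial programs (Balke and Pearl, 1997; Zhang et al., 2022; Bellot, 2026). Gunsilius (2021) proved Pearl's conjecture that an instrument has no testable implications when the treatment is continuous. His proof hides information in the treatment's value, an idea we also use. Recent bounds for continuous treatments rest on Lipschitz assumptions (Zhang, 2026) or on sensitivity models, including one for the average derivative (arXiv:2511.06243). We ask what an arbitrary graph implies by itself.

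**Identification.** The ATD is related to the effect of treatment on the treated and to shift interventions, which have complete identification criteria (Shpitser and Pearl, 2009; Sani et al., 2020). The condition in Corollary 1(a) comes from that literature. Those completeness proofs exhibit some distribution at which identification fails. Theorem 1 gives the entire identified set at every distribution in our class.

**Generative causal models.** Xia et al. (2021) introduced generators constrained by a graph. The closest positive result is that of Tan et al. (2024). They prove consistency results under Lipschitz regularization, and show by example that a Wasserstein constraint can fail without it. Zhu et al. (2026) estimate discrete bounds by extrapolating to exact fit. Schulman and Srivastava (2016) study the sensitivity of identifiable discrete effects to errors in $P$.

**Techniques.** Reachable sets come from the nested Markov model (Richardson et al., 2023). Our proof of Theorem 1 borrows from the tangent space argument of Evans (2018), which perturbs mechanisms to produce interactions among sinks. The checksums in Appendix C adapt the modular sums of Evans (2021). Zero-sum keys go back to Chaum (1988). Using one channel for each triggering input is a form of conditional disclosure of secrets (Gertner et al., 2000).

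## 4 Partial Identification of Average Derivatives

Section 4.1 treats the ATD. Section 4.2 turns to ATEs through the UATD, and Section 4.3 gives the decision algorithm.

### 4.1 A zero–one law for the ATD

We first separate the part of $r_V$ that the data determine. Let $\mathcal W$ be the family of reachable connected sets that contain both $T$ and a child of $T$. For $W\in\mathcal W$, let
$$\Pi_W=\prod_{v\text{ sink of }W}\Big(I-\int\cdot\;dx_v\Big).$$
This is the orthogonal projection onto functions that integrate to zero in each sink of $W$.

For reachable $R$, Lemma 1 gives the following identity, where the first applicable line is used:
$$
r_R=\begin{cases}
\partial_Tq_R & T\notin R,\\
0 & T\text{ is a sink of }R,\\
\sum_D r_D\,q_{R\setminus D} & R\text{ is not connected},\\
\Pi_Rr_R+\sum_{\emptyset\ne A\subseteq\mathrm{sinks}(R)}(-1)^{|A|+1}r_{R\setminus A} & R\in\mathcal W.
\end{cases}
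$$
Start from $R=V$ and expand recursively, leaving the terms $\Pi_Wr_W$ untouched. The result is
$$r_V=\rho+\sum_{W\in\mathcal W}\omega_W\,\Pi_Wr_W. \tag{1}$$
Here $\rho$ and $\omega_W$ are polynomials in the reachable $q_R$ and their derivatives. They are therefore determined by $P$, and so are the functions
$$h_W=\Pi_W\int y\,\omega_W\,dx_{V\setminus W^+}. \tag{2}$$

**Theorem 1 (Zero–One Law).** For every $\mathcal G$ and $P$:

(a) If $h_W\equiv0$ for all $W\in\mathcal W$, the identified set of the ATD is the single point $\int y\rho$.

(b) Otherwise, the identified set is $\mathbb R$. More strongly, take any $M\in\mathfrak M$ with $P_M=P$, any $a\in\mathbb R$ and any $\varepsilon>0$. There is $M'\in\mathfrak M$ with $\mathrm{ATD}_{M'}=a$ that has the same $q_R$ as $M$ for every $R\subseteq V$, and whose kernels are uniformly within $\varepsilon$ of those of $M$.

(c) For any finite list of smooth functions of $x_{V\setminus T}$, the joint identified set of their ATDs is an affine subspace.

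The proof is in Appendix B. The ATD is thus never partially identified in a nontrivial way. In case (b), hard interventions on arbitrary subsets of the variables do not even reveal its sign.

**Corollary 1 (Graphical Form).**

(a) If no bidirected path within the ancestors of $Y$ (including $Y$) joins $T$ to one of its children, the ATD is point identified for every $P$.

(b) If there is such a path, the identified set is $\mathbb R$ for an open and dense set of kernels in the uniform norm.

(c) The identified set is $\mathbb R$ for every $P$ if and only if $T$ lies in a connected set whose only sink is $Y$.

Regularization restores finite bounds, but the regularizer then sets their scale.

**Corollary 2 (Lipschitz Models).** Restrict $\mathfrak M$ to models whose kernels have all first derivatives in $x$ bounded by $L$. In case (b) of Theorem 1 there is $c>0$ such that, for all large $L$, the sharp bounds on the ATD have width between $cL$ and $2dL$.

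### 4.2 Extension to ATEs

The UATD depends only on $q_{V\setminus T}$, so the models in Theorem 1(b) leave it unchanged. It can have nontrivial bounds. Since a trained generator fits the data only approximately, we ask when such bounds survive a positive tolerance.

**Definition 3 (Hedged Sets).** A connected set $D\subseteq V\setminus T$ is *hedged* if some connected $S\supseteq D\cup\{T\}$ has all its sinks in $D$.

This is the hedge of Shpitser and Pearl (2006). Our criterion is built recursively on top of it.

**Definition 4 (Relays).** The *relays* form the smallest family with the following property. A nonempty $R\subseteq V\setminus T$ is a relay whenever each district $D$ of $R$ satisfies at least one of these conditions:

1. $D$ is hedged;
2. $\mathrm{pa}(D)$ contains all the sinks of some relay $R_D$.

A relay is *complete* if its only sink is $Y$ and it contains a child of $T$.

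Informally, the members of a hedged set jointly hold evidence that $T$ has been overridden. When all districts of a relay hold such evidence, they can correlate the low-order digits of its sinks. That correlation becomes evidence for districts further downstream. A complete relay delivers both the evidence and the dose to $Y$.

**Theorem 2 (Complete Criterion).**

(a) Suppose $\mathcal G$ has a complete relay. For every $P$, all $\alpha,\varepsilon>0$ and every measurable $g:[0,1]\to[0,1]$, some $M\in\mathfrak M$ satisfies
$$\mathrm{TV}(P_M,P)\le\alpha,\qquad\|m_M-g\|_1\le\varepsilon.$$
In particular, the bounds on the UATD are vacuous at every positive tolerance.

(b) Suppose $\mathcal G$ has no complete relay. For every $P$ there are $c,C>0$, depending only on $\mathcal G$ and $P$, such that every $M\in\mathfrak M$ satisfies
$$|\mathrm{UATD}_M|\le(1-c)\,\tau+C\,\|\mu'\|_\infty\,\mathrm{TV}(P_M,P).$$

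The proof is in Appendix C.

**Remark (Other distances).** The same criterion holds for the Hellinger distance and the Jensen–Shannon divergence, since these tend to zero exactly when total variation does. The Wasserstein distance is too weak. With $W_1$ in place of TV, conclusion (a) holds whenever $T$ is an ancestor of $Y$. Appendix C.3 proves this extension of the warning of Tan et al. (2024).

**Remark (Finite samples).** In case (b), suppose a density estimate is within total variation $\alpha$ of $P$. The ball of radius $\alpha$ around it contains $P$ and lies within $2\alpha$ of $P$. It therefore gives valid bounds, which are informative for small $\alpha$.

### 4.3 The algorithm and its complexity

**Algorithm 1.** $\mathrm{Peel}(R,B)$, for $R\subseteq V\setminus T$ and $B\subseteq V$. Ties are broken in any fixed way.

1. If $R$ has a sink $v\notin B$, return $\mathrm{Peel}(R\setminus v,B)$.
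2. If $R$ has a district $D$ that is not hedged and satisfies $\mathrm{Peel}(R\setminus D,D^+)=\emptyset$, return $\mathrm{Peel}(R\setminus D,B)$.
3. Otherwise, return $R$.

Step 2 removes a district under two conditions: its density is identified, and the intervention cannot concentrate its inputs where the generator fits badly.

**Theorem 3 (Complexity).** The graph has a complete relay if and only if $\mathrm{Peel}(V\setminus T,\{T,Y\})$ contains a child of $T$. Deciding this, given $\mathcal G$, $T$ and $Y$, is PSPACE-complete.

The proof is in Appendix D. Unless $\mathrm{NP}=\mathrm{PSPACE}$, vacuity therefore has no short, efficiently checkable witness of the kind that hedges provide for non-identifiability.

## 5 Examples

The table applies the results to the four graphs of Balazadeh et al. and to four others.

| Graph | Edges | Identified set of the ATD | UATD at small $\alpha>0$ |
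|---|---|---|---|
| Back-door | $X\to T\to Y$, $X\to Y$ | point | informative |
| Front-door | $T\to X\to Y$, $T\leftrightarrow Y$ | point | informative |
| Instrument | $X\to T\to Y$, $T\leftrightarrow Y$ | $\mathbb R$ | vacuous |
| Leaky mediation | $T\to X\to Y$, $T\leftrightarrow Y\leftrightarrow X$ | $\mathbb R$ | vacuous |
| Napkin | $Z\to X\to T\to Y$, $T\leftrightarrow Z\leftrightarrow Y$ | point if $X\perp Z$, else $\mathbb R$ | informative |
| Confounded mediator | $T\to X\to Y$, $T\leftrightarrow X$ | point if $\mathbb E[Y\mid X]$ is constant, else $\mathbb R$ | vacuous |
| Two sinks | $T\to X\to Y\leftarrow Z$, $T\leftrightarrow Z\leftrightarrow X$ | point if $\mathbb E[Y\mid X,Z]$ is additive, else $\mathbb R$ | vacuous |
| Two sinks, buffered | as above, with $X\to X'\to Y$ replacing $X\to Y$ | as above | informative |

In each of the last four rows, $\mathcal W$ has one member, the district $W$ of $T$. Then $\omega_W=q_{V\setminus W}$, and the stated condition is $h_W\equiv0$. The complete relays in the four vacuous rows are $\{Y\}$, $\{X,Y\}$, $\{X,Y\}$ and $\{X,Z,Y\}$.

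**Derivatives can lose information.** In the napkin graph the whole curve $m_M$ is identified, yet the ATD is typically unbounded.

**The bounds can jump at zero tolerance.** With a confounded mediator, $m_M(t)$ is an average of the values $\mathbb E[Y\mid X=x]$. At $\alpha=0$, the absolute value of the UATD is therefore at most $\tau$ times the range of this regression. Every $\alpha>0$ gives vacuous bounds.

**Non-identifiability does not imply vacuity.** The ATE is non-identifiable in both of the last two graphs. In the last one, the unconfounded mediator $X'$ breaks the relay, and Algorithm 1 returns $\emptyset$.

## 6 Conclusion, Limitations and Future Work

Without quantitative restrictions on the mechanisms, the ATD is either known exactly or entirely unconstrained. The UATD can be bounded under a small total variation tolerance exactly when the graph has no complete relay. In the instrument and leaky mediation graphs, any information in either interval must come from restrictions on the generator.

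Our results concern a single treatment, bounded continuous variables and positive kernels. Discrete variables could obstruct the constructions, so mixed graphs need a separate analysis. The bound in Theorem 2(b) is not claimed to be sharp, and $c$ can be small. Our extremal models oscillate at fine scales, so a particular network and optimizer may never find them. Finding the sharp limiting bounds in graphs without a complete relay remains open.

## Appendix A. Preliminaries

**Proof of Lemma 1.**

(a) Only the factor of $v$ involves $x_v$. We have $\int p_v\,dx_v=1$ and, for a child $v$ of $T$, $\int\partial_Tp_v\,dx_v=0$.

(b) Distinct districts use disjoint sets of sources, so the expectations factor.

(c) We induct on the number of deletions. Deleting a sink is an integration, which does not increase $L^1$ distance.

For the deletion of a district $D$, fix a topological order. Let $R_{\le v}$ and $R_{<v}$ be the initial segments of $R$, which arise from $R$ by deleting sinks. The density of each segment factors into its part in $D$ and its part outside $D$. Telescoping gives
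$$q_{R\setminus D}=\prod_{v\in R\setminus D}q_{R_{\le v}}/q_{R_{<v}}.$$
This proves identification.

Now put $\Delta=\sum_{v\in R}|\tilde q_{R_{\le v}}-q_{R_{\le v}}|$, and let $\delta>0$ be a lower bound on all the $q_{R_{\le v}}$. Where $\Delta\le\delta/2$, the displayed product is Lipschitz in its arguments. Where $\Delta>\delta/2$, we have $q_{R\setminus D}\le C\Delta$ because $q_{R\setminus D}$ is bounded. Hence $(q_{R\setminus D}-\tilde q_{R\setminus D})_+\le C\Delta$ everywhere. Both functions are probability densities, so their $L^1$ distance is at most $2C\int\Delta$.

(d) Under the intervention $T=t$, let $S$ be the value that the mechanism of $T$ would have produced. The parents of $T$ are unaffected, so $S$ is the factual treatment. The joint density of $S$ and the variables in $V\setminus T$ is
$$\mathbb E_U\Big[p_T(s\mid x_{\mathrm{pa}(T)},U_T)\prod_{v\ne T}p_v\big|_{x_T=t}\Big].$$
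Integrating $y$ against it gives $\mathbb E[Y_t\mid S=s]$ times the density of $S$ at $s$. By continuity, this holds for almost every $s$ simultaneously for all $t$. Differentiate in $t$ by bounded convergence, set $t=s$, and integrate over $s$. The argument is the same for any smooth function in place of $y$. ∎

**Lemma 2 (Zero-Sum Keys).** Let $S$ be connected and let $\Gamma$ be a finite cyclic group or the circle. By adding independent components to the sources, one can give each $v\in S$ a key $K_v\in\Gamma$ such that $\sum_{v\in S}K_v=0$, while the keys of any proper subset of $S$ are independent and uniform.

*Proof.* Orient a bidirected spanning tree of $S$. For each edge, add a uniform element of $\Gamma$ to a source shared by its endpoints. Let $K_v$ be the inflow at $v$ minus the outflow. The keys sum to zero. For any choice of root, the map from edge values to non-root keys is a group isomorphism, as one sees by solving from the leaves. It therefore preserves the uniform distribution. ∎

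## Appendix B. Proof of Theorem 1 and Its Corollaries

Call $(W,k,\beta)$ *admissible* if:

- $W$ is connected and contains $T$ and a child of $T$;
- $k\in\mathbb Z^{W^+}$ has $k_v\neq0$ at every sink $v$ of $W$;
- $\beta\in\mathbb R$.

For such a triple, write $\phi(x)=2\pi k\cdot x+\beta$.

**Lemma 3 (Invisible Perturbations).** Let $M\in\mathfrak M$, let $(W,k,\beta)$ be admissible, and let $\gamma\in\mathbb R$ and $\varepsilon>0$. There is $M'\in\mathfrak M$, with kernels uniformly within $\varepsilon$ of those of $M$, such that for all $R\subseteq V$,
$$q'_R=q_R,\qquad r'_R=r_R+\mathbf 1[W\subseteq R]\;\gamma\,q_{R\setminus W}\sin\phi.$$

*Proof.* For each $w\in W^+$ that is not a sink of $W$, choose a child $\sigma(w)\in W$. Choose nonzero integers $j_v$ for $v\in W$, with $j_v=k_v$ at the sinks. Set $j_w=0$ outside $W$. Since $T$ is not a sink, $j_T$ can be any nonzero integer. For $v\in W$, put
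$$\phi_v=2\pi\Big(j_vx_v+\sum_{w:\,\sigma(w)=v}(k_w-j_w)x_w\Big)+\frac{\beta}{|W|}.$$
Then $\sum_{v\in W}\phi_v=\phi$.

Take zero-sum keys on $W$ in $\mathbb R/2\pi\mathbb Z$. For $v\in W$, replace $p_v$ by
$$p_v+\eta\cos(\phi_v+K_v).$$
This integrates to one in $x_v$ because $j_v\ne0$. It is smooth, and it is positive for small $\eta$.

Expand the products that define $q_R$ and $r_R$, and average over the keys. A term that uses the added cosines on a nonempty proper subset of $W$ has mean zero, even if one cosine is differentiated. For the full set, writing each cosine as a sum of two exponentials gives
$$\mathbb E\prod_{v\in W}\cos(\phi_v+K_v)=2^{1-|W|}\cos\phi,$$
since only the two constant sign patterns survive.

Among the children of $T$, only $\sigma(T)$ has a phase that depends on $x_T$, with coefficient $2\pi(k_T-j_T)$. Put $\lambda=2^{1-|W|}\eta^{|W|}$. Nothing changes if $W\not\subseteq R$. If $W\subseteq R$, the changes are
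$$\Delta q_R=\lambda\,q_{R\setminus W}\cos\phi,$$
$$\Delta r_R=\lambda\,r_{R\setminus W}\cos\phi-2\pi\lambda\,(k_T-j_T)\,q_{R\setminus W}\sin\phi.$$

Apply this step twice, with independent keys and the same $\eta$. The first time, use $j_T=N$ and phase $\beta$. The second time, use $j_T=-N$ and phase $\beta+\pi$. The first step does not change $q_{R\setminus W}$ or $r_{R\setminus W}$. Hence the changes to $q_R$ cancel, and the changes to $r_R$ sum to
$$4\pi N\lambda\,q_{R\setminus W}\sin\phi.$$
For $\gamma\ne0$, take $N$ with the sign of $\gamma$ and solve $4\pi N\lambda=\gamma$ for $\eta$. As $|N|\to\infty$, we have $\eta\to0$. ∎

**Proof of Theorem 1.** The projection $\Pi_W$ is self-adjoint, and $r_W$ depends only on $x_{W^+}$. By Lemma 1(d), (1) and (2), every model with law $P$ therefore satisfies
$$\mathrm{ATD}_M=\int y\rho+\sum_{W\in\mathcal W}\int h_W\,r_W. \tag{3}$$
This proves (a).

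For (b), choose $W\in\mathcal W$ maximal under inclusion among the sets with $h_W\not\equiv0$. The function $h_W$ has a nonzero Fourier coefficient at some $k\in\mathbb Z^{W^+}$. It integrates to zero in each sink of $W$, so $k_v\ne0$ at every sink. Choose $\beta$ with $\int h_W\sin\phi\ne0$, and apply Lemma 3.

The observed law is unchanged, so (3) holds for $M'$ with the same $\rho$ and the same functions $h_{W'}$. Only the terms with $W'\supseteq W$ can change. By maximality, those with $W'\ne W$ vanish. Hence
$$\mathrm{ATD}_{M'}-\mathrm{ATD}_M=\gamma\int h_W\sin\phi,$$
which takes every real value as $\gamma$ varies. This proves (b).

By Lemma 1(d), the perturbation for any admissible triple changes the ATD by $\gamma\int y\,q_{V\setminus W}\sin\phi$. We have therefore also shown that, for any one model with law $P$,
$$\text{the ATD is point identified}\iff\int y\,q_{V\setminus W}\sin\phi=0\ \text{ for all admissible }(W,k,\beta). \tag{4}$$
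Everything above holds with any smooth $f(x_{V\setminus T})$ in place of $y$.

For (c), fix $M$ with law $P$, and let $\theta$ be its vector of ATDs for $f_1,\dots,f_\ell$. Let $\mathcal L\subseteq\mathbb R^\ell$ be the span of the vectors
$$\Big(\int f_i\,q_{V\setminus W}\sin\phi\Big)_{i\le\ell}$$
over admissible triples. Lemma 3 preserves every $q_R$, so the effects of repeated applications add. Thus all of $\theta+\mathcal L$ is attained. If $b\perp\mathcal L$, then (4) shows that the ATD of $\sum_ib_if_i$ is point identified. So nothing outside $\theta+\mathcal L$ is attained. ∎

**Proof of Corollary 1.** Let $A$ be the set of ancestors of $Y$, including $Y$. It is reachable.

(a) If $T\notin A$, the ATD is zero. Otherwise, Lemma 1 gives
$$\mathrm{ATD}_M=\int y\,r_A=\sum_D\int y\,r_D\,q_{A\setminus D},$$
where the sum is over the districts of $A$. The district of $T$ contains no child of $T$, so its $r_D$ is zero. Every other district has $r_D=\partial_Tq_D$. All terms are determined by $P$.

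(b) Let $W$ be the district of $T$ in $A$. Choose a child $\sigma(w)\in A$ for each $w\in A\setminus Y$. For $v\in A$, put
$$\psi_v=x_v-\sum_{w:\,\sigma(w)=v}x_w.$$
Then $\sum_{v\in A}\psi_v=y$, and $\phi=2\pi\sum_{v\in W}\psi_v$ comes from an admissible triple.

Let $p_v^*=1+\frac12\cos2\pi\psi_v$ for $v\in A\setminus W$, and $p_v^*=1$ otherwise. Under Lebesgue measure, the $\psi_v$ are independent and uniform modulo one. Since $W\neq\emptyset$, so are $y$ and $(\psi_v)_{v\in A\setminus W}$. Integrating out the latter gives
$$\int y\,q^*_{V\setminus W}\sin\phi=4^{-|A\setminus W|}\int_0^1y\sin2\pi y\,dy\ne0.$$

For arbitrary kernels $p_v$, the same integral at $(1-s)p_v+sp_v^*$ is a polynomial in $s$ that is nonzero at $s=1$. So it is nonzero for all small $s>0$. It is also continuous in the kernels. Now apply (4).

(c) Suppose $W\ni T$ is connected with $Y$ as its only sink. Take $\phi=2\pi y$. Integrating over $x_{V\setminus W}$ first shows that the integral in (4) equals $\int_0^1 y\sin2\pi y\,dy\ne0$.

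If there is no such $W$, every admissible triple has $k_v\ne0$ for some $v\ne Y$. For the model with uniform kernels, all the integrals in (4) then vanish. ∎

**Proof of Corollary 2.** We have $|r_V|\le L\sum_{v\in\mathrm{ch}(T)}q_{V\setminus v}$, so $|\mathrm{ATD}_M|\le dL$. For the lower bound, use the perturbation from Theorem 1(b) with a fixed small $\eta$. Its kernels have first derivatives at most $C(1+N)$, and it moves the ATD by a fixed nonzero multiple of $N$. Take $N=\lfloor L/C\rfloor-1$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Informative bounds

**Lemma 4.** The set $\mathrm{Peel}(R,B)\subseteq R$ is either empty or a relay with all its sinks in $B$.

*Proof.* We induct on $|R|$. It suffices to consider a nonempty $R$ returned in step 3. Its sinks lie in $B$. For each district $D$ that is not hedged, $\mathrm{Peel}(R\setminus D,D^+)$ is nonempty. By induction it is a relay with sinks in $D^+\setminus D\subseteq\mathrm{pa}(D)$. ∎

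**Lemma 5.** Let $D$ be a connected set obtained from $V\setminus T$ by deletions. If $D$ is not hedged, it is reachable.

*Proof.* Let $S$ be a minimal reachable set containing $D$. By minimality, $S$ is connected and its sinks lie in $D$. Since $D$ is not hedged, $T\notin S$.

Now follow the deletions from $V\setminus T$ to $D$. None of them removes a member of $S$. A deleted sink belonging to $S$ would be a sink of $S$ outside $D$. A deleted district meeting $S$ would contain $S$, and hence $D$. Thus $S=D$. ∎

Below, $q_D$ is computed from $P$, and tildes refer to an arbitrary $\tilde M\in\mathfrak M$. We put $\alpha=\mathrm{TV}(P_{\tilde M},P)$. Constants depend only on $\mathcal G$ and $P$, and $C$ may change from line to line.

**Lemma 6.** Let $R$ be obtained from $V\setminus T$ by deletions, and let $R'=\mathrm{Peel}(R,B)$. There are $c\in(0,1]$ and $C$ such that every measurable $F:[0,1]^B\to[0,1]$ satisfies
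$$c\int F\tilde q_{R'}-C\alpha\ \le\ \int F\tilde q_R\ \le\ C\int F\tilde q_{R'}+C\alpha.$$

*Proof.* We induct on $|R|$, for all $B$ at once. Step 3 is trivial. Step 1 leaves $\int F\tilde q_R$ unchanged, by Lemma 1(a).

Suppose step 2 deletes $D$. Lemmas 5 and 1(c) give $\|\tilde q_D-q_D\|_1\le C\alpha$. Apply the induction hypothesis to $(R\setminus D,D^+)$, whose output is empty, with the test function $(q_D-\tilde q_D)_+/\max q_D$. Since $\tilde q_\emptyset=1$, this gives
$$\int(q_D-\tilde q_D)_+\,\tilde q_{R\setminus D}\le C\alpha.$$

The function $q_D\tilde q_{R\setminus D}$ is an average of products of kernels along an acyclic graph, so it is a probability density. So is $\tilde q_D\tilde q_{R\setminus D}=\tilde q_R$. Therefore
$$\|\tilde q_R-q_D\tilde q_{R\setminus D}\|_1\le2C\alpha.$$
Bound $q_D$ between its positive minimum and its maximum, and apply the induction hypothesis to $(R\setminus D,B)$. ∎

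The proof shows that $c$ can be taken to be the product of the values $\min q_D$ over the districts deleted on the way from $R$ to $R'$.

**Proof of Theorem 2(b).** Let $R'=\mathrm{Peel}(V\setminus T,\{T,Y\})$. By Lemma 4, it contains no child of $T$. The rest of the proof uses only this fact.

The density $\tilde q_{R'}$ does not depend on $x_T$, so its $(T,Y)$ marginal is a density $\nu(y)$ that is free of $t$. The $(T,Y)$ marginal of $\tilde q_{V\setminus T}$ is the density $f_t(y)$ of $Y_t$. Put
$$e(t)=\int(c\nu-f_t)_+\,dy.$$
Lemma 6, applied to the indicator of $\{c\nu>f_t\}$, gives $\int e\le C\alpha$.

Let $\bar\nu$ be the mean of $\nu$. Integrating $f_t\ge c\nu-(c\nu-f_t)_+$ against $y$ and against $1-y$ yields
$$c\bar\nu-e(t)\le m_{\tilde M}(t)\le c\bar\nu+1-c+e(t).$$
Thus $m_{\tilde M}(t)$ is within $e(t)$ of a fixed interval of length $1-c$. Since $\int\mu'=0$, we obtain
$$|\mathrm{UATD}_{\tilde M}|\le(1-c)\tau+C\alpha\|\mu'\|_\infty.\qquad\blacksquare$$

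### C.2 Vacuous bounds

**Proof of Theorem 2(a).** We construct bounded measurable kernels and smooth them at the end.

**Step 1: labels and messages.** Start from a model with law $P$. Divide $[0,1]$ into $N$ equal cells. Replace each $p_v$ by its average $\bar p_v$ over products of cells in $(x_v,x_{\mathrm{pa}(v)})$. The resulting law $\bar P$, with density $\bar p$, tends to $P$ in total variation as $N\to\infty$.

Given a finite alphabet $\mathcal A$, divide each cell into equal pieces indexed by $\mathcal A$. The index $a_v$ of the piece containing $x_v$ is its *label*. Under $\bar P$, the labels are independent and uniform.

In the new model, each $v$ computes a *message* in $\mathcal A$ from its parents, some keys and private randomness. It draws a cell according to $\bar p_v$ and outputs a uniform point of the piece indexed by its message. The observed density is then
$$\bar p(x)\,|\mathcal A|^d\,\pi(x). \tag{5}$$
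Here $\pi(x)$ is the probability that every message equals the corresponding label $a_v$, when all parent values are held fixed at $x$.

**Step 2: the code.** Unfold Definition 4 into a finite tree of relays. Its root is the complete relay. Each non-hedged district $D$ of a relay in the tree gives a subtree rooted at $R_D$. A *block* is an occurrence of a district in this tree. Let $b$ be the number of blocks, and fix a large integer $n$.

The alphabet is a product of finite cyclic groups, called *channels*, which we define from the leaves of the tree to its root. Different channels use independent keys and randomness. In a formula for one channel, $a_w$ means that coordinate of the label. Unless told otherwise, a vertex sends a private uniform symbol in each channel.

Each block gives its vertices finite *states*, which together determine whether the block is *on*.

*Hedged blocks.* Let $S$ witness that $D$ is hedged. Create a checksum channel $\mathbb Z_n$, with zero-sum keys on $S$. Choose a child $\sigma(w)\in S$ for each $w\in S\setminus D$. Each $v\in S$ computes
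$$s_v=K_v+\sum_{w:\,\sigma(w)=v}a_w.$$
Vertices in $S\setminus D$ send $s_v$. Vertices in $D$ keep $s_v$ as their state. Summing over $S$ gives
$$\sum_{v\in D}s_v=\sum_{w\in S\setminus D}(a_w-s_w). \tag{6}$$
The block is on if this sum is nonzero.

*Other blocks.* Assign each sink of $R_D$ to one of its children in $D$. The state of $v\in D$ lists the labels, in the relay channels of $R_D$, of the sinks assigned to $v$. The block is on if the alarm of $R_D$, defined next, rings.

*Relay channels.* For a relay $R$ in the tree, let $Z$ be the set of state vectors $(z_v)_{v\in R}$ for which all its blocks are on. Choose a child $\sigma(w)\in R$ for each non-sink $w\in R$. For each $z\in Z$, create a channel of order $n|Z|$, with independent zero-sum keys on each district of $R$. If the state of $v$ equals $z_v$, then $v$ *participates* in this channel and sends
$$K_v+\sum_{w:\,\sigma(w)=v}a_w.$$
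Otherwise it sends a private uniform symbol. The *alarm* of $R$ rings if the labels of its sinks sum to zero in at least one of these channels. For independent uniform labels, this has probability at most $1/n$.

*The root.* A child $v_0$ of $T$ in the root relay draws a private bit $J\sim\mathrm{Bernoulli}(g(x_T))$. Before defining the root's set $Z$, we append $J$ to the state of $v_0$. The bit has no influence on whether a block is on.

Finally, we modify $Y$. If its message is zero in some relay channel of the root, it takes the first such $z$ and reads the bit $J'$ recorded in $z_{v_0}$. It then *overrides* its usual output with a uniform point of $[0,1]$ within $1/n$ of $J'$. Every label used by the code belongs to a strict ancestor of $Y$, so the override affects no message.

**Step 3: the observed law.** Fix $x$ whose labels ring no alarm, and condition on $J$.

In each checksum channel, the keys on $S\setminus D$ are independent and uniform. With parent values held fixed, all checksum messages are therefore independent and uniform.

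Condition on any outcome of the checksum randomness for which these messages match the labels. By (6), all hedged blocks are off. All other blocks are off because no alarm rings. Hence, in each relay channel, every district has a vertex that does not participate. By Lemma 2, the participants' keys are independent and uniform. So are all the messages in the relay channels.

It follows that $\pi(x)=|\mathcal A|^{-d}$. When the messages match these labels, $Y$ does not override. By (5), the new density at $x$ is therefore at least $\bar p(x)$.

The excluded points have $\bar P$-probability at most $b/n$. So the new law is within $b/n$ of $\bar P$ in total variation.

**Step 4: the intervention.** Set $T=t$. In a checksum channel, $a_w=s_w$ for every $w\in S\setminus D$ other than $T$. So (6) equals $a_T-s_T$.

The label $a_T$ is fixed by $t$. The value $s_T$ is $K_T$ plus a sum of other keys from $S\setminus D$, so it is uniform. Hence all hedged blocks are on with probability at least $1-b/n$.

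On this event, we proceed from the leaves to the root. If all blocks of a relay $R$ are on, its actual state vector $z^*$ belongs to $Z$. Every vertex of $R$ participates in channel $z^*$. The messages of the sinks in that channel then sum to $\sum_{v\in R}K_v=0$. If $R$ is not the root, its alarm rings and the block above it is on. At the root, the message of $Y$ is zero in channel $z^*$.

Condition on the root states, which do not depend on the root's relay channels, and consider $z\ne z^*$. Some vertex does not participate in channel $z$. Take the last such vertex on its $\sigma$-path to $Y$. Its private symbol enters the message of $Y$ additively and independently of the other terms, so that message is uniform.

By a union bound, $z^*$ is the only zero except with probability $1/n$. In that case $J'=J$. Therefore, for every $t$,
$$|\mathbb E[Y_t]-g(t)|\le(b+2)/n.$$

**Step 5: smoothing.** Extend each kernel periodically in $(x_v,x_{\mathrm{pa}(v)})$ and convolve it with a product of Poisson kernels. The results are positive, smooth in $x$, continuous in the sources, and normalized in $x_v$. They define a model in $\mathfrak M$.

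As the smoothing vanishes, these kernels stay uniformly bounded and converge in $L^1$ for each value of the sources. Hence $q_V$ and $q_{V\setminus T}$ converge in $L^1$, and so does the curve $t\mapsto\mathbb E[Y_t]$. Taking $N$ and $n$ large, and then the smoothing small, proves the approximation claim.

The choices $g=\mathbf 1[\mu'<0]$ and $g=\mathbf 1[\mu'>0]$ show that the bounds are vacuous. ∎

### C.3 The Wasserstein distance

Suppose there is a directed path from $T$ to $Y$. Use Step 1 with $\mathcal A=\{0,\dots,n-1\}$, $n\ge3$, and the following code:

- $T$ always sends $0$.
- Its successor on the path sends $0$ if $a_T=0$. Otherwise it sends $1+J$, where $J\sim\mathrm{Bernoulli}(g(x_T))$.
- Each later vertex on the path copies its predecessor's label.
- If the message of $Y$ is $1+J'$ with $J'\in\{0,1\}$, it overrides with a point within $1/n$ of $J'$.

Without intervention there is no override, so the cells have the same joint law as under $\bar P$. The $W_1$ distance to $\bar P$ is thus at most $\sqrt d/N$. Under intervention, $|\mathbb E[Y_t]-g(t)|\le1/n$ outside a set of doses of measure $1/n$. Step 5 completes the argument. ∎

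## Appendix D. Proof of Theorem 3

**Correctness.** If the output contains a child of $T$, it is a complete relay by Lemma 4. If it does not, Appendix C.1 proves the inequality of Theorem 2(b), for example for uniform $P$. Theorem 2(a) then rules out a complete relay.

**Membership in PSPACE.** Every recursive call has a smaller first argument, so the depth is at most $d$. Each call needs polynomial space, including the search over sets $S$ in Definition 3.

**Hardness.** We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula
$$Q_1\xi_1\cdots Q_n\xi_n\ (C_1\wedge\dots\wedge C_k),$$
where the $C_j$ are clauses and $k\ge1$ (Stockmeyer and Meyer, 1973).

A *tag* is a literal or the extra symbol $*$. The graph has layers $n+1,n,\dots,1$, each containing tagged vertices called *ports*.

- **Layer $n+1$** has a port for each occurrence of a literal in a clause, tagged by that literal. It also has a port $X$ tagged $*$, with $T\to X$. Bidirected edges join $T$ to all ports of $C_1$, all ports of $C_j$ to all ports of $C_{j+1}$, and all ports of $C_k$ to $X$.
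- **Layer $i\le n$** has two groups, indexed by $e\in\{0,1\}$. Group $e$ has one port for each tag except the literal falsified by $\xi_i=e$. Each port receives directed edges from all ports of layer $i+1$ with the same tag.
- **If $Q_i=\exists$,** each group is a bidirected clique.
- **If $Q_i=\forall$,** each group has one more vertex, its *hub*. The group's only bidirected edges join the hub to its ports. The hub has a directed edge to the $*$ port of the other group.
- **The outcome $Y$** has as parents $T$ and all ports of layer 1. It has no bidirected edges.

This graph is acyclic and has polynomial size. Only subsets of layer $n+1$ can be hedged. We will also use that every member of a set is an ancestor of one of its sinks.

Say that a set $\Lambda$ of tags *wins at $i$* if some relay has all its sinks among the ports of layer $i$ with tags in $\Lambda$. Supersets of a winning set also win.

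**Claim.** The set $\Lambda$ wins at $i$ if and only if $*\in\Lambda$ and
$$Q_i\xi_i\cdots Q_n\xi_n\ \big[\text{each clause has a literal in }\Lambda\text{ not falsified by }\xi_i,\dots,\xi_n\big].$$

*Base case, $i=n+1$.* A relay with its sinks in this layer consists of ports of the layer, all of which are sinks. Each district $D$ has $\mathrm{pa}(D)\subseteq\{T\}$, so it must be hedged.

Within the district of $T$, only $T$ has a child. The witness must therefore be $D\cup\{T\}$, with $X\in D$. Connectivity forces $D$ to contain a port of every clause. Conversely, $X$ together with one port from each clause is a hedged set.

*Inductive step.* Let $\Lambda^e$ be $\Lambda$ without the literal falsified by $\xi_i=e$. It suffices to show that $\Lambda$ wins at $i$ exactly when $\Lambda^e$ wins at $i+1$ for some $e$ (if $Q_i=\exists$), or for both values of $e$ (if $Q_i=\forall$).

Suppose $R$ witnesses that $\Lambda$ wins at $i$. It contains no vertex downstream of layer $i$. So all its ports in layer $i$ are sinks and have tags in $\Lambda$.

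Let $D$ be a district of $R$ in layer $i$, lying in group $e$. It is not hedged, so some relay $R_D$ has its sinks in $\mathrm{pa}(D)$. The relay $R_D$ contains no port of layer $i$. It cannot contain a hub of layer $i$ either, since that hub would form a parentless district that is not hedged. Hence the tags of the ports of $D$ win at $i+1$, and so does $\Lambda^e$.

Now let $Q_i=\forall$. By the induction hypothesis, the tags of $D$ include $*$ and a literal. So $D$ has two ports, and must contain its hub. The hub is not a sink of $R$, so $R$ contains the $*$ port of the other group. Applying the preceding argument to the district of that port shows that $\Lambda^{1-e}$ also wins at $i+1$.

For the converse with $Q_i=\exists$, take $e$ for which $\Lambda^e$ wins at $i+1$. The ports of group $e$ with tags in $\Lambda$ form a relay. With $Q_i=\forall$, take both hubs and all ports of layer $i$ with tags in $\Lambda$. Both districts satisfy condition 2 of Definition 4. Since $*\in\Lambda$, neither hub is a sink. This proves the claim.

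Finally, $\{Y\}$ is a non-hedged district of any complete relay. So a complete relay exists only if the set of all tags wins at 1. Conversely, if that set wins, then $\{Y\}$ is a relay, and it is complete because $T\to Y$. By the claim, a complete relay exists exactly when the formula is true. ∎
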